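# Convex Dynamic Programming Faster Than Sorting on Shallow Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider expressions built from convex piecewise quadratic functions of one variable by sums and infimal convolutions. Minimum-cost flow in two-terminal series-parallel networks and many regression problems on trees have this form. Dynamic programming minimizes an expression with $n$ pieces in $O(n\log n)$ time, sorting the breakpoints as it goes. We avoid the sorting when the nesting depth $D$ is small. Our deterministic algorithm finds an exact minimizer with $O\bigl(n\sqrt{\log n\cdot\log(D\log n)}\bigr)$ arithmetic operations and comparisons on real numbers. For $D=n^{o(1)}$ this is $o(n\log n)$, and it improves the bound of Booth and Tarjan for series-parallel networks of such depth. For $D=n^{\Omega(1)}$, in particular for chains, it gives no improvement.

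**Keywords and phrases** Convex functions, dynamic programming, minimum-cost flow, series-parallel networks, sorting barrier

## 1 Problem Statement: Minimizing a Convex Expression

We call $f\colon\mathbb R\to\mathbb R\cup\{\infty\}$ *piecewise quadratic* if it is continuous on a nonempty closed interval, consists there of finitely many polynomial pieces of degree at most 2, and is $\infty$ elsewhere. Our problem is the following.

> Given an expression built from convex piecewise quadratic functions $f_e$ by sums and infimal convolutions,
> $$(f+g)(x)=f(x)+g(x),\qquad (f\,\square\,g)(x)=\inf\{f(x')+g(x''):x'+x''=x\},$$
> find a minimizer, together with the arguments $x_e$ that it assigns to the functions $f_e$.

We assume that the minimum exists. Each $f_e$ is given by its pieces from left to right, and there are $n$ pieces in total. An operation may have any number of operands, and $D$ is the nesting depth. Time means the number of operations $+,-,\times,/$ and comparisons on real numbers. We write $\log t$ for $\max\{1,\log_2t\}$.

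There are two main examples.

*Flows.* In a two-terminal series-parallel network, let $f_e(x)$ be the cost of sending $x$ units through arc $e$, with value $\infty$ if the capacity is violated. Series composition is a sum, and parallel composition is a convolution. Adding a function that is finite at a single point prescribes the flow value. Booth and Tarjan [5] solved the case of linear costs in $O(n\log n)$ time.

*Regression.* On a rooted tree, minimize
$$\sum_v h_v(z_v)+\sum_{v\ne\text{root}}g_v(z_{\mathrm{parent}(v)}-z_v).\tag{1}$$
The functions $g_v$ can express monotonicity, Lipschitz bounds or total variation. The subproblems satisfy $F_v=h_v+\sum_c(F_c\,\square\,g_c)$, where $c$ runs over the children of $v$. Thus $D$ is about twice the height of the tree. Rote [14] develops this recursion for isotonic regression on a path and points out its kinship with [5]. Earlier work is reviewed in Section 11.

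## 2 Our Algorithm

The standard dynamic program merges lists of breakpoints. In a balanced expression, each breakpoint takes part in about $\log n$ merges, as in merge sort. This is unavoidable if the resulting function is written down, because the pieces of $\sum_i|x-a_i|$ list the $a_i$ in order. If only a minimizer is wanted, a single operation can be handled by median search [6]. In a nested expression, however, locating a pivot already requires solving subexpressions, and the losses multiply from level to level.

We obtain the time bound
$$O\Bigl(n\sqrt{\log n\cdot\log(D\log n)}\Bigr),$$
see Theorem 11. It is $O(n\sqrt{\log n\log\log n})$ for polylogarithmic depth and $o(n\log n)$ for depth $n^{o(1)}$. We do not reach $o(n\log n)$ for all depths.

The dynamic program is run only on small subexpressions. What remains is an expression with few leaves, each of them a long sorted array. We solve it without reading most of these arrays, using three ingredients.

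1. Errors are measured by the area of a box in the plane of argument and slope. Areas are additive for both operations.
2. Suppose we have guessed, for each leaf, a short arc that contains its part of the solution. If few guesses are wrong, they can be repaired by recursive calls on much smaller expressions.
3. We guess that each leaf lies close to its median breakpoint, and we search for the accuracy at which the repair begins to fail. At this accuracy, many leaves are far from their medians, and their arrays can be halved.

## 3 Curves and Configurations

A *curve* is a polygonal line that begins and ends with a ray and along which both coordinates are nondecreasing. It is stored as a sequence of at least one vertex and two directions. The graph $\Gamma_e=\{(x,y):y\in\partial f_e(x)\}$ is a curve: linear pieces of $f_e$ become horizontal, and kinks become vertical. The *size* of a subexpression is the number of vertices of its leaf curves. Up to a constant factor the total size is $n$, and we denote it by $n$ as well.

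Points are compared componentwise, which orders every curve. We write $[p,q]$ for an arc, and $\pm\infty$ for the two ends of a curve. To *prolong* an arc means to attach a ray of slope 1 at each finite end.

We replace every operation by a balanced binary tree. Then every path from the root to a leaf has at most $d=O(D\log n)$ nodes. A *configuration* assigns a point $z_v=(x_v,y_v)$ to every node such that, for a node $v$ with children $A,B$,
$$\begin{aligned}x_v=x_A=x_B,\quad y_v&=y_A+y_B&&\text{at a sum node,}\\ y_v=y_A=y_B,\quad x_v&=x_A+x_B&&\text{at a convolution node.}\end{aligned}\tag{2}$$
The common coordinate is the *key* at $v$. A configuration is *exact* if $z_e\in\Gamma_e$ for all leaves $e$.

Let $\Gamma_v$ be the set of points $z_v$ of the exact configurations of the subtree of $v$. It is the subdifferential graph of that subexpression, since such graphs add vertically under $+$ and horizontally under $\square$ [11, 13].

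A *solution* is an exact configuration whose root point lies on a given horizontal or vertical *target line*. For our problem the target line is $y=0$, and a solution exists because the minimum exists. Its arguments $x_e$ are optimal: any other admissible arguments $x'_e$ satisfy
$$\sum_e\bigl(f_e(x'_e)-f_e(x_e)\bigr)\ge\sum_ey_e(x'_e-x_e)=y_{\text{root}}(x'_{\text{root}}-x_{\text{root}})=0.$$

For $p=(x,y)$ and $p'=(x',y')$, define
$$\operatorname{area}(p,p')=(x-x')(y-y').$$
This is nonnegative for comparable points. For $p\le q\le r$, we have $\operatorname{area}(p,r)\ge\operatorname{area}(p,q)+\operatorname{area}(q,r)$. The next lemma is Tellegen's theorem [16] in our setting.

▶ **Lemma 1.** *Two configurations $z,z'$ with root points on the target line satisfy $\sum_e\operatorname{area}(z_e,z'_e)=0$.*

**Proof.** By (2), $\operatorname{area}(z_v,z'_v)=\operatorname{area}(z_A,z'_A)+\operatorname{area}(z_B,z'_B)$. At the root, the area is 0. ◀

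## 4 The Standard Dynamic Program

The following lemma is essentially known, see [5] for linear costs and [1] for the data structure.

▶ **Lemma 2.** *For a subtree of size $n$ with root $v$, the curve $\Gamma_v$ can be computed in $O(n\log n)$ time. Afterwards, a point of $\Gamma_v$ can be extended to an exact configuration within the same time.*

**Proof.** Store the vertices of a curve in a balanced search tree with logarithmic-time splitting and concatenation. Affine maps are attached to subtrees and applied lazily.

Consider a sum node $v$ whose children have sizes $n_A\le n_B$; convolution nodes are symmetric. Cut $\Gamma_B$ at the abscissas of the vertices of $\Gamma_A$, and drop everything outside the common $x$-range. Over a piece $y=\alpha x+\beta$ of $\Gamma_A$, apply the shear $(x,y)\mapsto(x,y+\alpha x+\beta)$ to the corresponding part. A vertical piece of $\Gamma_A$ is translated and inserted at its cut point. Then concatenate the parts.

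We make the cuts median first, and the concatenations in the reverse order. By concavity of the logarithm, the time is
$$\sum_{2^j\le n_A}O\bigl(2^j\log(n_v/2^j)\bigr)=O\bigl(n_A\log(n_v/n_A)\bigr).$$
Charge $O(\log(n_v/n_A))$ to each leaf vertex under $A$. The charges to one vertex telescope to $O(\log n)$.

At $v$, we keep the list of pieces of $\Gamma_A$ with the cut points and their images. Given $z_v$, a scan of this list finds the piece of $\Gamma_A$ from which it arose. If the piece is not vertical, $x_v$ determines $z_A$. Otherwise, $z_B$ is the cut point. The other child follows from (2). ◀

## 5 Approximate Solutions

In Sections 5–9, all leaf curves are *strict*: every piece has a finite positive slope. They are stored in arrays, with $m$ leaves and at most $N$ vertices in total. Every $\Gamma_v$ is then the graph of an increasing bijection of $\mathbb R$. A point of $\Gamma_v$ determines a unique exact configuration of the subtree, and all points of this configuration move strictly upwards with it. There is a unique solution, which we denote by $z$.

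A *$\theta$-approximation* is a configuration $\tilde z$ with its root point on the target line, together with points $a_e\le b_e$ on each $\Gamma_e$. We require that $\tilde z_e$ lies on the straight segment from $a_e$ to $b_e$, and that $\operatorname{area}(a_e,b_e)\le\theta$.

▶ **Lemma 3.** *Every $\theta$-approximation satisfies $\sum_e\max\{\operatorname{area}(\tilde z_e,z_e),0\}\le m\theta$.*

**Proof.** If $z_e\notin[a_e,b_e]$, then $z_e$ and $\tilde z_e$ are comparable. Otherwise, both lie in the box with corners $a_e$ and $b_e$. In either case $\operatorname{area}(\tilde z_e,z_e)\ge-\theta$. Now apply Lemma 1. ◀

## 6 Repairing a Guess That Is Mostly Right

Suppose that every leaf has a *window*: an arc with between 1 and $r$ vertices, whose finite ends are vertices. We hope that, in the solution, at most $k$ leaves lie outside their windows. We do not know which ones.

### 6.1 Reduced Instances and Walls

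Let $\Gamma^0_e$ be the prolonged window of $e$. From these curves, compute the curves $\Gamma^0_v$ of all nodes by plain merging, and store them in arrays. This takes $O(mrd)$ time.

We maintain two growing sets $S^+$ and $S^-$ of leaves, which are permitted to lie above and below their windows, respectively. The *reduced instance* of a node $v$ arises from its subtree as follows. The leaves of $S^+\cup S^-$ keep their curves. Every maximal subtree without such leaves becomes a single leaf with its curve $\Gamma^0$.

The *upper wall* of $v$ is the highest point of $\Gamma_v$ at which only leaves of $S^+$ are above their windows. It is $\infty$ if all points have this property. The *lower wall* is defined symmetrically by $S^-$. Walls only move outwards as the sets grow.

Between the walls, all leaves outside $S^+\cup S^-$ are in their windows. The exact configuration there is therefore exact for the reduced instance, too. By uniqueness, *a point of $\Gamma_v$ between the walls can be found from one of its coordinates by solving the reduced instance of $v$*. We do this by a recursive call, or by binary search if the reduced instance is a single curve $\Gamma^0_v$.

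Now let $v$ be an inner node. The keys of the two walls of a child bound its *key interval*. The key of the upper wall of $v$ is the smaller of the upper ends of the two key intervals. If these intervals intersect, this key lies in both. We can then compute the upper wall of $v$ by solving the reduced instance of one child. The same holds for the lower wall.

### 6.2 The Procedure

Algorithm 1 works bottom-up and makes the key intervals intersect at every node. Moving a wall past one leaf at a time would need too many recursive calls, so leaves are added in batches. We set
$$\varepsilon=\frac1{16d^3},\qquad\delta=\frac1{8d^2},\qquad\text{so that }(1+\varepsilon)^d\le1+\delta.$$
The procedure *Lower* is symmetric to *Raise*.

**Algorithm 1:** Repair.

```
S+ := ∅;  S- := ∅;
for each inner node v, children before parents, do      // the phase of v
    α := 0;  β := 0;
    while the key intervals of the children are disjoint do
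        let A be the child with the lower interval, and B the other one;
        if α ≤ β then Raise(A), and add the number of new leaves to α;
        else Lower(B), and add the number of new leaves to β;
    compute both walls of v;
while the target line misses the arc between the walls of the root do
    Raise or Lower the root, towards the line;          // the final phase
solve the reduced instance of the root, and expand the replaced subtrees;

procedure Raise(v):                        // the upper wall of v is finite
    if v is a leaf then put v into S+;
    else
        a := number of leaves of S+ under v;
        repeat Raise(a child whose upper wall has the smallest key)
        until more than (1+ε)a leaves of S+ lie under v,
              or both children have upper wall ∞;
    recompute the upper wall of v;
```

The replaced subtrees are expanded top-down by binary searches in the curves $\Gamma^0$. Every call of *Raise* or *Lower* adds a leaf, so the algorithm terminates. By Section 6.1, it returns the solution.

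We have to show that few leaves are added. Let $s_v$ be the final number of leaves of $S^+$ under $v$ plus that of $S^-$, and let $s=s_{\text{root}}$.

▶ **Lemma 4.**

(a) *A call Raise$(v)$ adds at most $\delta s_v+1$ leaves.*

(b) *Let $p\in\Gamma_v$ lie above the upper wall that $v$ had at the start of some call Raise$(v)$. Of the leaves added by this call and all earlier calls Raise$(v)$, all but at most $d\delta s_v$ are above their windows at $p$.*

*The symmetric statements hold for Lower.*

**Proof.** We use induction on the height $h$ of $v$, where $0\le h\le d-1$. Both statements are clear for a leaf.

(a) We show that the call increases the count from $a$ to at most $(1+\varepsilon)^ha+1$. Before the last call on a child, the count is at most $(1+\varepsilon)a$. By induction, that call adds at most $((1+\varepsilon)^{h-1}-1)(1+\varepsilon)a+1$ leaves. This gives the claim.

(b) We show that there are at most $(h+1)\delta s_v$ exceptions. The first leaf added by the present call is at the upper end of its window when $v$ is at its old wall. Hence this leaf is above its window at $p$. By (a), the present call adds at most $\delta s_v$ other leaves.

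The earlier calls *Raise*$(v)$ consist of calls on the children. For each child $A$, consider the last of these calls, if there is one. At its start, the upper walls of $A$ and $v$ had the same key. Since upper walls never move down, this key is smaller than the key of $p$. The induction hypothesis therefore applies to this call and to the point that $p$ determines on $\Gamma_A$. It gives at most $h\delta s_A$ exceptions under $A$. The two children together contribute at most $h\delta s_v$. ◀

▶ **Lemma 5.** *If at most $k$ leaves are outside their windows in the solution, then $s\le8dk$.*

**Proof.** Let $o_v$ be the number of these leaves under $v$. Suppose that the phase of $v$ adds leaves, and consider the moment before its last call. The key intervals are disjoint, so $z_A$ is above the upper wall of $A$ or $z_B$ is below the lower wall of $B$. In particular, $o_v\ge1$. Lemma 4(b) gives $\alpha\le o_v+d\delta s_v$ in the first case, and the same bound on $\beta$ in the second.

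We always add to the smaller counter, so $|\alpha-\beta|\le\delta s_v+1$ by Lemma 4(a). Including its last call, the phase therefore adds at most
$$2(o_v+d\delta s_v)+2(\delta s_v+1)\le4o_v+4d\delta s_v$$
leaves. By Lemma 4(b), the same bound holds for the final phase, with $v$ the root.

Each leaf lies under the nodes of at most $d$ phases. Summing over the phases gives $s\le4dk+4d^2\delta s=4dk+s/2$. ◀

From now on, Repair stops and *fails* as soon as $|S^+|+|S^-|>8dk$.

### 6.3 The Cost

A recursive call for node $v$ has at most $ds_v\le8d^2k$ leaves. Every call *Raise*$(v)$, except possibly the last, increases the count under $v$ by a factor of more than $1+\varepsilon$. So the walls of each node are computed $O(d^3\log m)$ times. Since $\sum_vs_v\le ds$, all recursive calls together have
$$O(d^6k\log m)\text{ leaves.}\tag{3}$$
Each reduced instance is set up in time proportional to its number of leaves, with pointers to the existing arrays. The remaining work takes $O(mrd+(m+d^2k)\log N)$ time. For $k=0$, there are no recursive calls.

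## 7 Making a Guess

Let $K\ge1$ be a parameter, to be fixed in Section 9. A *test* takes a number $\Theta>0$ and a vertex $c_e$ of each leaf curve, called its *center*.

For a vertex $p$, let $\operatorname{next}_\Theta(p)$ be the first vertex $q>p$ with $\operatorname{area}(p,q)>\Theta$, or $\infty$ if there is none. It is found by binary search. The *milestones* of a leaf are
$$p_0=c_e,\qquad p_{i+1}=\operatorname{next}_\Theta(p_i)\quad(i=0,1,2,3),$$
where $\operatorname{next}_\Theta(\infty)=\infty$. The milestones $p_{-1},\dots,p_{-4}$ are defined symmetrically. We say that the leaf *escapes* if $z_e\notin[p_{-3},p_3]$.

The window of the leaf is $[p_{-4},p_4]$, thinned as follows. Put $\theta=\Theta/(4K)$. For a finite $p_i$ with $0\le i\le3$, let $q$ be the last vertex before $p_{i+1}$. Then $\operatorname{area}(p_i,q)\le\Theta$. Starting at $p_i$, apply $\operatorname{next}_\theta$ as long as the result is at most $q$. Since areas are superadditive, this yields fewer than $4K$ vertices. Keep these vertices, their predecessors, $q$, and the milestones. Delete the other vertices of the window, joining the remaining ones by chords. The lower half is treated symmetrically.

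The thinned curve is strict, and it agrees with $\Gamma_e$ outside the window. Its window has $O(K)$ vertices. Each of its pieces is either a piece of $\Gamma_e$ or a chord whose ends have area at most $\theta$.

The test runs Repair on the thinned curves with $k=\lfloor m/K\rfloor$.

▶ **Lemma 6.** *A successful test returns a $\Theta/(4K)$-approximation. The test succeeds if at most $m/(2K)$ leaves escape.*

**Proof.** The solution $\tilde z$ of the thinned instance is a $\theta$-approximation by construction. Suppose that $\tilde z_e$ is outside the window although $e$ does not escape, say $z_e\le p_3<p_4<\tilde z_e$. Then $\operatorname{area}(\tilde z_e,z_e)>\Theta$. By Lemma 3, this happens for at most $m/(4K)$ leaves. Hence at most $3m/(4K)$ leaves are outside their windows in $\tilde z$. This number is an integer and thus at most $k$, so Lemma 5 applies. ◀

▶ **Lemma 7.** *One test turns a $\theta$-approximation into a $\theta/2$-approximation.*

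**Proof.** Let $c_e$ be the last vertex that is at most $a_e$, or the first vertex if there is none. Take $\Theta=2K\theta$. Then $p_{-2}\le a_e<p_1$. Moreover $b_e<p_2$, because $\operatorname{area}(a_e,b_e)<\Theta$. So an escaping leaf has $\operatorname{area}(\tilde z_e,z_e)>\Theta$, where $\tilde z$ is the given approximation. By Lemma 3, at most $m/(2K)$ leaves escape. Apply Lemma 6. ◀

## 8 Jumping to the Right Accuracy

With Lemma 7 alone, the number of tests would depend on the magnitudes of the data. We therefore search directly for an accuracy at which many arrays can be halved.

Fix the centers. We maintain an interval $[\Theta_0,\Theta_1)$, initially $[0,\infty)$. Following Megiddo [10], we run the binary searches for the milestones of all leaves in lockstep, for an unspecified $\Theta$ in this interval. One step compares $\Theta$ with at most $m$ areas. An area that is at most $\Theta_0$ or at least $\Theta_1$ causes no difficulty. While there are others, we run a test at their median. This value becomes the new $\Theta_1$ if the test succeeds, and the new $\Theta_0$ if it fails. The outcomes need not be monotone in $\Theta$.

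After $O(\log N\log m)$ tests, the milestones are known, and they are the same for all $\Theta\in[\Theta_0,\Theta_1)$. Consequently,
$$\operatorname{area}(p_i,p_{i+1})\ge\Theta_1\quad\text{for consecutive finite milestones.}\tag{4}$$

We have $\Theta_1<\infty$, provided that some curve has two vertices. Otherwise all milestones except the centers would be infinite. No leaf would escape at $\Theta_0$, so no test could have failed there, and $\Theta_0=0$. But for $\Theta=0$ the milestones are consecutive vertices.

Starting from the successful test at $\Theta_1$, we apply Lemma 7 $O(\log m)$ times and obtain a $\theta$-approximation with $m\theta<\Theta_1$. It allows the following conclusions for each leaf:
$$\begin{aligned}&\text{if }a_e\ge p_1,&&\text{then }z_e>c_e;\\&\text{if }b_e\le p_{-1},&&\text{then }z_e<c_e;\\&\text{otherwise,}&&z_e\in[p_{-3},p_3].\end{aligned}\tag{5}$$
Indeed, by (4) and Lemma 3, two consecutive finite milestones cannot both lie between $\tilde z_e$ and $z_e$. This proves the first two lines. If $a_e<p_1$, then $b_e<p_2$ by (4), and hence $z_e\le p_3$. The lower bound in the third line is symmetric.

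Algorithm 2 keeps, for each leaf, a closed *live arc* that contains $z_e$.

**Algorithm 2:** Solving an instance with strict curves.

```
let the live arc of every leaf be its whole curve;
while some live arc has more than 7 vertices do          // one round
    c_e := the median vertex of the live arc, for every leaf e;
    find Θ0, Θ1 and the milestones by the lockstep search;
    compute a θ-approximation with mθ < Θ1;
    shrink every live arc according to (5), keeping c_e;
prolong the live arcs and solve the resulting instance by Lemma 2;
```

The last instance has $z$ as a solution, and hence as its only solution.

▶ **Lemma 8.** *Algorithm 2 makes $O(K\log N)$ rounds.*

**Proof.** The first two cases of (5) reduce the number of live vertices from $\nu$ to at most $\nu/2+1$. An escaping leaf falls into one of these cases, and it has $\nu\ge4$. Thus each leaf escapes in $O(\log N)$ rounds.

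If $\Theta_0>0$, the test at $\Theta_0$ failed. By Lemma 6, more than $m/(2K)$ leaves escape. So there are $O(K\log N)$ rounds of this kind.

If $\Theta_0=0$, the milestones are consecutive vertices. Then every leaf ends the round with at most $\max\{\nu/2+1,7\}$ live vertices. There are $O(\log N)$ such rounds. ◀

## 9 Runtime Analysis

Let $\lambda=d+\log N$. In a recursive call, the curves are again strict, and neither the depth nor the total number of vertices increases. We use the same $K\ge8\lambda^2$ throughout the recursion.

Let $\tau(m)$ be the largest time *per leaf* over instances with at most $m$ leaves, counting an array access as one step. By Lemma 8, Algorithm 2 makes $O(K\lambda^3)$ tests. Apart from recursion, a test takes $O(mK\lambda)$ time. By (3), its recursive calls have $O(\lambda^7m/K)$ leaves in total, and each has at most $8\lambda^2m/K$ leaves. The factor $K$ cancels in the recursive term:
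$$\tau(m)\le O(K^2\lambda^4)+O(\lambda^{10})\cdot\tau(8\lambda^2m/K).$$
The second term is absent for $m<K$.

Choose $K=8\lambda^22^\ell$ with $\ell=\lceil\sqrt{\log m\log\lambda}\,\rceil$, where $m$ refers to the original instance. The recursion has at most $1+(\log m)/\ell$ levels. Therefore
$$\tau(m)\le K^2\lambda^{O(1+(\log m)/\ell)}=2^{O(\ell+\log\lambda)}.$$

A thinned curve is stored as its window plus pointers to two ranges of the underlying array. An access follows one pointer per level of recursion. This costs a further factor $O(\lambda)$, which the bound absorbs.

▶ **Theorem 9.** *Consider a binary expression with $m$ leaves and at most $d$ nodes on every root-to-leaf path. Suppose that its curves are strict, have $N$ vertices in total, and are stored in sorted arrays. With $\lambda=d+\log N$, Algorithm 2 finds the solution in time*
$$m\cdot2^{O(\sqrt{\log m\log\lambda}+\log\lambda)}.$$

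For $\lambda=m^{o(1)}$, this is $m^{1+o(1)}$, which can be far less than the input size $N$.

## 10 General Curves and the Main Result

Linear costs and capacity bounds produce horizontal and vertical pieces. We remove them by tilting the curves slightly. No symbolic perturbation is needed, because it suffices to locate each leaf within a constant number of pieces.

▶ **Lemma 10.** *A solvable instance with target line $y=0$, $m$ leaves and $N$ vertices reduces in $O(N+m\log m)$ time to one instance with strict curves, the same tree, and at most $N$ vertices.*

**Proof.** Delete all vertices that are not corners, keeping one vertex on a straight line. If every curve now has a single vertex, apply Lemma 2. Otherwise, let $g$ be the smallest nonzero difference between the $x$-coordinates, or the $y$-coordinates, of two consecutive vertices.

Appendix A provides a number $M\ge g$ such that some solution $q$ has all coordinates in $[-M,M]$. Set
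$$\eta=\frac{g^2}{9mM^2},\qquad T(x,y)=(x+\eta y,\;y+\eta x).$$
The curves $T(\Gamma_e)$ are strict. Write their solution as $T(p_e)$, with $p_e\in\Gamma_e$.

Fix a leaf and assume $p_e\ge q_e$; the other case is symmetric. Let $(X,Y)=T(p_e-q_e)$. Then $X\ge\eta Y\ge0$ and $Y\ge\eta X$. Moreover,
$$\operatorname{area}(T(p_e),q_e)=(X+\xi)(Y+\xi')\qquad\text{with }|\xi|,|\xi'|\le\eta M.$$
If the first factor is negative, then $X<\eta M$ and hence $Y<M$. The same argument applies to the second factor. So the area is always at least $-2\eta M^2=-2g^2/(9m)$.

If $p_e$ and $q_e$ differed by at least $g$ in both coordinates, this area would be at least $(g-\eta M)^2\ge(8g/9)^2$. That contradicts Lemma 1. Two consecutive bounded pieces together extend by at least $g$ in both coordinates, since they are not parallel. Hence $q_e$ lies on the piece of $p_e$ or on one of the two pieces on either side.

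Prolong these arcs of at most five pieces, and find a solution $z'$ by Lemma 2. Since $q$ is also a solution, all terms $\operatorname{area}(z'_e,q_e)$ are nonnegative. By Lemma 1, they all vanish. An interior point of an added ray would have positive area with $q_e$. So $z'$ is a solution for the original curves. ◀

▶ **Theorem 11.** *Consider an expression of nesting depth $D$, built by sums and infimal convolutions from convex piecewise quadratic functions with $n$ pieces in total, each function given in sorted order. If the minimum exists, an exact minimizer can be found deterministically with*
$$O\Bigl(n\sqrt{\log n\cdot\log(D\log n)}\Bigr)$$
*arithmetic operations and comparisons on real numbers.*

**Proof.** Let $\lambda=d+\log n=O(D\log n)$. Since $\log\lambda=O(\log n)$, Theorem 9 gives a bound $Q=2^{O(\sqrt{\log n\log\lambda})}$ on the time per leaf whenever $m,N\le n$. We may take $Q\ge\log n$. Put $b=dQ$. If $n\le b$, Lemma 2 suffices.

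Otherwise, replace every maximal subtree of size at most $b$ by a leaf with its curve. By Lemma 2, this takes $O(n\log b)$ time. Each level of the tree has at most $n/b$ nodes of size greater than $b$. So the new tree has $m\le dn/b+1=O(n/Q)$ leaves.

Solve the new instance by Lemma 10 and Theorem 9, in time $O(n+m\log m+mQ)=O(n)$. Finally, expand the replaced subtrees by Lemma 2. The total time is $O(n\log b)=O(n\sqrt{\log n\log\lambda})$. ◀

The decomposition of a two-terminal series-parallel network can be found in linear time [17]. Its maximum flow value follows by taking sums and minima. Thus the examples of Section 1 give the following.

▶ **Corollary 12.** *The bound of Theorem 11 holds for the following problems with convex piecewise quadratic costs of $n$ pieces in total, provided that an optimum exists:*

(a) *minimum-cost flow of a given value, or of maximum value, in a two-terminal series-parallel network whose compositions are nested to depth $D$;*

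(b) *the regression problem (1) on a tree of height $D$.*

*In particular, both take $o(n\log n)$ time if $D=n^{o(1)}$.*

## 11 Other Algorithms

Bein, Brucker and Tamir [2] showed that minimum-cost flows in series-parallel networks can be found greedily. Booth and Tarjan [5] reduced the time to $O(n\log n)$, and Tamir [15] gave a strongly polynomial algorithm for quadratic costs. We know of no earlier $o(n\log n)$ bound for real data, even for linear costs and a perfectly balanced decomposition that alternates between the two compositions.

On trees, Agarwal, Phillips and Sadri [1] solve Lipschitz isotonic least-squares regression in $O(n\log n)$ time. Kolmogorov, Pock and Rolínek [9] reach the same bound for total variation with convex piecewise quadratic losses. For total variation on a chain with piecewise linear losses, they achieve $O(n\log\log n)$. Our two-level scheme, which preprocesses small blocks and then searches among few large ones, follows theirs.

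The priority queue in Rote's algorithm [14] is a special case of the lists of Section 4. Berendsohn, Gorbachev and Kozma [4] compute the final contents of a priority queue in linear time. In their setting and in [9], the keys that are compared are input numbers. Here, both coordinates of a breakpoint change on the way to the root.

For a single operation on sorted arrays, Theorem 9 corresponds to selection in a matrix with sorted columns, which Frederickson and Johnson [7] solved optimally. Improving the accuracy step by step through a proximity bound is the method of Hochbaum and Shanthikumar [8]. Skipping the scales at which nothing happens goes back to strongly polynomial flow algorithms such as Orlin's [12]. We have not seen the repair procedure of Section 6 elsewhere.

### 11.1 Comparison

#### 11.1.1 Depth

The algorithm of [5] works equally well at every depth, and ours does not. A reduced instance can have $d$ leaves for each wrong guess. Moreover, a chain has almost no small subexpressions that could be contracted. We leave open whether $o(n\log n)$ time is possible for all series-parallel networks.

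#### 11.1.2 Arithmetic

For linear costs, the merging in [5] needs only additions, subtractions and comparisons. We also multiply and divide, and we claim no bound on the bit lengths of intermediate numbers. We use no rounding and no operations on bits. So the $\Omega(n\log n)$ lower bound for sorting holds in our model [3], and with it the lower bound for writing down the whole function. For shallow expressions, finding a minimizer is therefore strictly easier than carrying out the dynamic program.

#### 11.1.3 Simplicity

We have not optimized the powers of $\lambda$, and the gain is only asymptotic. At practical sizes, the standard dynamic program remains preferable.

## A A Bound on the Size of a Solution

Let $R\ge1$ bound the absolute values of the coordinates of all leaf vertices. Choose $\sigma\ge1$ such that the slopes of the leaf rays lie in $\{0,\infty\}\cup[1/\sigma,\sigma]$, and put $\mu=m\sigma$.

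▶ **Lemma 13.** *If there is a solution for the target line $y=0$, then there is one with all coordinates at most $M=(6\mu)^{2d}R$ in absolute value.*

This number can be computed in $O(N)$ time, and $M\ge2R\ge g$, as required in Lemma 10.

**Proof.** At a sum node, the slopes of the first rays add, and so do those of the last rays. At a convolution node, their reciprocals add. By induction, the ray slopes of a subtree with $j$ leaves lie in $\{0,\infty\}\cup[1/(j\sigma),j\sigma]$.

Suppose that the vertices of a curve $\Gamma_v$ lie in $[-X,X]^2$, and that a vertical line with $|x|\le X$ meets the curve. The intersection is an interval. It contains a point with $|y|\le X+2\mu X\le3\mu X$, and its finite ends obey the same bound. Horizontal lines behave symmetrically.

*Going up.* Consider a sum node whose children have their vertices in $[-X,X]^2$. Each of its corners lies over the abscissa of a vertex of a child. Its ordinate is the sum of two finite interval ends, so it lies in $[-6\mu X,6\mu X]^2$. If there is no corner, the single vertex can be chosen in this square, because the common $x$-range contains the abscissa of a vertex of a child. Convolution nodes are symmetric. Hence all curves can be represented with vertices bounded by $X_0=(6\mu)^{d-1}R$.

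*Going down.* Choose the root point on $y=0$ with $|x|\le3\mu X_0$. Suppose that a point $(x,y)$ at a sum node is bounded by $X\ge X_0$. On the curves of the two children, choose ordinates over $x$ of absolute value at most $3\mu X$. Move both in the same direction, within their intervals, until their sum is $y$. Each ends between its starting value and $y$ minus the starting value of the other. So both are at most $4\mu X$ in absolute value. Convolution nodes are again symmetric. All coordinates are therefore bounded by $(4\mu)^{d-1}\cdot3\mu X_0\le M$. ◀
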